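\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Square-root law and Rydberg thresholds for event--related desynchronization\\ in weakly coupled oscillator models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how strongly slightly nonidentical oscillators must be coupled in order to escape event--related desynchronization. The coupling is weak, global and diffusive. The event is constant in a suitable frame and entrains a single oscillator through a nondegenerate saddle-node on an attracting invariant circle; we consider states near that circle. For a mismatch $\delta$, a coupling of order $\delta$ locks the unforced population. We prove that a coupling of order $\sqrt\delta$ is necessary and sufficient for a locked state to survive the passage through entrainment, for every population size and every distribution of mismatches. When a vanishing fraction of the oscillators is detuned from a synchronized majority, we obtain the limiting frequency ratio in closed form, together with the exact desynchronization thresholds. These form a Rydberg series. For Stuart--Landau oscillators under a weak, slightly detuned harmonic event, its quantum defect is set by the nonisochronicity.
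\end{abstract}

\maketitle

A sensory, motor or cognitive event often lowers the power of an ongoing brain rhythm. This event--related desynchronization (ERD) is usually read as a loss of synchrony among the underlying neurons \cite{PL}. Sheeba, Chandrasekar and Lakshmanan \cite{SCL} modeled it by diffusively coupled oscillators under a common stimulus. In their simulations a few oscillators leave the synchronized group before the stimulus captures the whole population, and the window of stimulus strengths in which this happens narrows as the coupling grows. They suggested that the effect is general. Their analysis uses a two-cluster reduction for identical Stuart--Landau (SL) oscillators (see also \cite{DN}), and gives a split state that coexists with a stable synchronized one. It leaves open when an event \emph{must} split the population, and how much coupling prevents this.

Bifurcation studies of two nonidentical oscillators show that forcing can destroy their mutual locking before it entrains them \cite{An}, and the interaction of two saddle-nodes on invariant circles is analyzed in \cite{BM}. Infinite populations with Lorentzian disorder have been treated for the forced Kuramoto model \cite{FK} and for quadratic integrate-and-fire neurons with gap junctions \cite{Pi,MP}. The last two papers are the closest to this one. The ratio of the coupling to the square root of the disorder is already the natural parameter in \cite{Pi}, and \cite{MP} shows that an asymmetric spike adds a pulse to the diffusive coupling. A Lorentzian population always contains drifting oscillators, however, so these theories cannot say when the first oscillator separates.

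In this Letter we answer that question for finite populations of general smooth oscillators,
\begin{equation}
\dot{\bf X}_j={\bf F}({\bf X}_j,B)+\delta_j{\bf G}({\bf X}_j)+\frac AN\sum_{k=1}^N({\bf X}_k-{\bf X}_j),\qquad j=1,\dots,N.
\label{model}
\end{equation}
Here $A>0$ is the coupling, $B\in[0,B_1]$ is the strength of the event, and $\delta=\max_j|\delta_j|$ measures the mismatch. This form covers constant events, and harmonic events acting on rotationally symmetric oscillators. We make two assumptions on the single oscillator.

(H1) On a tube around an invariant circle there are coordinates ${\bf X}=\Phi(\theta,y,B)$, with $\theta\in\mathbb R/L\mathbb Z$ and $|y|\le y_0$, jointly of class $C^6$, in which $\dot{\bf X}={\bf F}$ gives $\dot\theta=h(\theta,B)$ and $y\cdot\dot y\le-\gamma|y|^2$ with $\gamma>0$.

(H2) There is $B_0\in(0,B_1)$ such that $h>0$ for $B<B_0$, while $h$ has a zero of negative slope for each $B>B_0$. The function $h_0=h(\cdot,B_0)$ vanishes only at $0$, and $\theta$ is scaled so that $h_0=\theta^2+O(\theta^3)$. Both $b=-\partial_Bh(0,B_0)$ and $p=P(0,B_0)$ are positive, where $P=\nabla\theta\cdot{\bf G}$ on $y=0$.

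All solutions considered start in the tube, and phases are lifted to $\mathbb R$. A solution is \emph{locked} if all $\theta_j-\theta_k$ stay bounded for $t\ge0$. We use ERD to mean the loss of this locking. Put
\[
\Gamma=A\sqrt{A^2+(B_0-B)_+}+(B-B_0)_+ .
\]

\medskip\noindent{\bf Theorem 1.} {\it Assume (H1) and (H2). There are $\kappa,K,\varepsilon_0>0$, independent of $N$ and the $\delta_j$, such that the following hold for $A\le\varepsilon_0$.

(i) If $\delta\le\kappa\Gamma$, then an open set of initial states, containing a state with all ${\bf X}_j$ equal, gives locked solutions.

(ii) Let the mismatches be centered, so that two oscillators, labeled $\pm$, have $\delta_\pm=\pm\delta$. If $\delta\ge K\Gamma$ and $\delta+|B-B_0|\le\varepsilon_0$, then every solution satisfies
\[
\liminf_{t\to\infty}\frac{\theta_+-\theta_-}{t}\ge\frac{\kappa\delta}{\sqrt{\delta+|B-B_0|}} .
\]}

Take small centered mismatches and a large constant $C$. For $C\delta\le A\le\sqrt\delta/C$, the population has locked states at $B=0$ and at $B=B_1$, but none at $B=B_0$. The set of event strengths without a locked state contains, and is contained in, intervals of length of order $\delta^2/A^2$. For $C\sqrt\delta\le A\le\varepsilon_0$ that set is empty. Thus the sequence observed in \cite{SCL} is unavoidable up to a coupling of order $\sqrt\delta$, and this order cannot be improved.

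The constants can be found exactly in the limit used in \cite{SCL}, where the separated group is small. Let a fraction $r<1$ of the oscillators have $\delta_j=0$ and a common initial state, hence a common phase $\theta_0$. Let the others have arbitrary initial states and $\delta_j=DA^2/p$, with $D\in\mathbb R$ fixed. We call this the \emph{two-group population}, and let $A\to0$ and $r\to1$ at arbitrary relative rates. On the circle, the coupling acts through
\begin{equation}
H(\theta,\theta')=\nabla\theta|_{\Phi(\theta,0,B)}\cdot[\Phi(\theta',0,B)-\Phi(\theta,0,B)]=\theta'-\theta+O\big((\theta'-\theta)^2\big).
\label{H}
\end{equation}
With $m(\theta)=H(0,\theta)$ at $B=B_0$, define
\[
\chi=\frac1\pi\int_0^L\frac{m-h_0'/2}{h_0}\,d\theta .
\]
The integrand is bounded. After scaling, $\chi$ is the only feature of the oscillator that remains.

\medskip\noindent{\bf Theorem 2.} {\it Assume (H1) and (H2), and consider the two-group population at $B=B_0-\nu^2A^2/b$, with $\nu>0$ fixed. Define $\xi,\eta>0$ and $\Delta$ by
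\begin{equation}
\xi+i\eta=\nu^{-1}\sqrt{\nu^2+D-\tfrac14+i\nu},\qquad
\Delta=\cos\pi\xi\,\cosh\pi\eta-\chi\sin\pi\xi\,\sinh\pi\eta .
\label{Delta}
\end{equation}
Let $\mathcal N$ be the number in $[\lfloor\xi\rfloor,\lfloor\xi\rfloor+1]$ with $\cos\pi\mathcal N=\max(-1,\min(1,\Delta))$. For every minority oscillator, all limit points of $\theta_j(t)/\theta_0(t)$ as $t\to\infty$ equal $\mathcal N+o(1)$. If $|\Delta|>1$, then $\mathcal N$ is an integer, and $\theta_j-\mathcal N\theta_0$ is bounded once $A$ and $1-r$ are small. Each statement is uniform in the initial state and on compact sets of the $\nu$ to which it applies.}

\medskip\noindent{\bf Theorem 3.} {\it Assume (H1) and (H2), and consider the two-group population. Put $D_{-1}=-\infty$ and
\begin{equation}
D_n=\frac14-\frac1{\big(2n+1-\frac2\pi\arctan\chi\big)^2},\qquad n=0,1,2,\dots
\label{Ryd}
\end{equation}

(i) If $D_0<D<D_1$, then for all small $A$ and $1-r$ there are locked solutions at every $B\in[0,B_1]$.

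(ii) Let $D\notin[D_0,D_1]$ and fix a sufficiently small $\nu>0$. For all small $A$ and $1-r$, no solution of the two-group population at $B=B_0-\nu^2A^2/b$ is locked. If $D_{n-1}<D<D_n$, then $\theta_j-n\theta_0$ is bounded for every minority oscillator.}
\medskip

As an example, take the SL population of \cite{SCL} in the frame of a harmonic event,
\[
\dot z_j=i(\sigma+\delta_j)z_j+(1+ic)(1-|z_j|^2)z_j+\frac AN\sum_k(z_k-z_j)+B .
\]
Fix $c$ and a small detuning $\sigma>0$, and let $B_1=2\sigma$. For one oscillator, $\vartheta=\arg z-c\log|z|$ is slow and $|z|$ is fast. By Fenichel's theorem \cite{Fe}, a compact, normally attracting manifold of equilibria persists together with its stable fibers, with any prescribed finite smoothness in the variables and parameters. This gives (H1). Before $\theta$ is shifted and rescaled,
\[
h=\sigma-B\sqrt{1+c^2}\,\sin(\theta+\arctan c)+O(\sigma^2),\qquad
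H=\sin(\theta'-\theta)+c[1-\cos(\theta'-\theta)]+O(\sigma).
\]
Hence (H2) holds, with $p=\sigma/2+O(\sigma^2)$ and $\chi=c+O(\sigma)$. For $\chi=0$, the series (\ref{Ryd}) reads $-\frac34,\frac5{36},\frac{21}{100},\dots$ So for $c=0$, up to factors $1+O(\sigma)$, a small fast group separates when $\delta_j>5A^2/(18\sigma)$, and a small slow group when $\delta_j<-3A^2/(2\sigma)$.

We now turn to the proofs. An oscillator that slips once around the circle gives the others an input of order $A/|t-t_*|$, where $t_*$ is the time of the slip. On the slow time scale this input is not integrable, and our first step removes it by a change of variables.

Constants $C$ depend only on the single oscillator unless stated otherwise. We write $\asymp$ for two-sided bounds with such constants, and $\|\theta\|$ for the distance from $\theta$ to $L\mathbb Z$. It is useful to replace $1/N$ in (\ref{model}) by weights $a_{jk}\ge0$ with $\sum_ka_{jk}\le1$. With $f_j=h+\delta_jP$, (H1) gives
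\begin{align}
\dot\theta_j&=f_j(\theta_j)+A\sum_ka_{jk}H(\theta_j,\theta_k)+e_j,\qquad |e_j|\le C(A+\delta)\Big(|y_j|+\sum_ka_{jk}|y_k|\Big),\label{th}\\
\frac{d|y_j|}{dt}&\le-\gamma|y_j|+C\delta+CA\sum_ka_{jk}\big(|y_j|+|y_k|+\|\theta_j-\theta_k\|\big).\label{y}
\end{align}
For small $A+\delta$ the tube is forward invariant, and $R=\max_j|y_j|\le C(A+\delta)$ after a transient, which we discard.

For a scale $0<\lambda\le1$, put $w=h_0+\lambda^2$ and $\rho=\sqrt w\asymp\|x\|+\lambda$, and define
\[
\varphi(x)=\int_0^x\frac\lambda w,\qquad \Psi(x)=\int_0^x\frac{m-\lambda\chi_\lambda}{w},
\]
where the constant $\chi_\lambda$ makes $\Psi$ periodic. We have $\varphi(L)\asymp1$, and $\varphi(L)\to\pi$ as $\lambda\to0$. Since $m-h_0'/2=O(h_0)$, the constant $\chi_\lambda$ is bounded and tends to $\chi$, and
\begin{equation}
\Psi=\log(\rho/\lambda)+O(1),\qquad|\Psi'|\le C/\rho .
\label{Psi}
\end{equation}
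Let $g=A/\lambda$ be small. Define $x_j$ and $\epsilon_j$ by
\begin{equation}
\theta_j=x_j+A\Lambda_j,\qquad\Lambda_j=\sum_ka_{jk}\Psi(x_k),\qquad\dot x_j=f_j(x_j)+\lambda\rho_j\epsilon_j,
\label{change}
\end{equation}
where $\rho_j=\rho(x_j)$. The change of variables is invertible, because $A\Lambda$ is bounded and has Lipschitz constant $O(g)$ in the maximum norm. Angle brackets denote the average over any time interval of length $1/\lambda$.

\medskip\noindent{\bf Lemma 1.} {\it If $g$ is sufficiently small, $|B-B_0|\le\lambda^2$ and $\delta\le\lambda^2$, then $\langle\Psi(x_j)^4\rangle\le C$ and $\langle|\epsilon_j|\rangle\le C(g+\delta^2/\lambda^2)$ for every $j$.}

\emph{Proof.} Differentiating (\ref{change}) gives
\begin{equation}
\dot x_j=f_j(\theta_j)+A\sum_ka_{jk}\big[H(\theta_j,\theta_k)-\Psi'(x_k)\dot x_k\big]+e_j .
\label{x}
\end{equation}
From $|f_j'|\le C\rho$, $|f_j-w|\le C\lambda^2$ and $A\le\lambda\le\rho_j$ we obtain
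\begin{align*}
|f_j(\theta_j)-f_j(x_j)|&\le CA\rho_j(|\Lambda_j|+\Lambda_j^2),\\
|H(\theta_j,\theta_k)-m(x_k)|&\le C\rho_j(1+|\Lambda_j|+|\Lambda_k|),\\
|\Psi'(x_k)\dot x_k-m(x_k)|&\le C\lambda(1+|\epsilon_k|).
\end{align*}
The terms $m(x_k)$ cancel in (\ref{x}), so
\begin{equation}
|\epsilon_j|\le Cg\Big[|\Lambda_j|+\Lambda_j^2+\sum_ka_{jk}(1+|\Lambda_k|+|\epsilon_k|)\Big]+|e_j|/\lambda^2 .
\label{eps}
\end{equation}
Let $Q=\max_j\langle\Psi(x_j)^4\rangle$ and $E=\max_j\langle|\epsilon_j|\rangle$. Averaging (\ref{eps}) gives $E\le Cg(1+Q)+C\delta^2/\lambda^2$ for small $g$.

Next, $\varphi_j=\varphi(x_j)$ satisfies $|1-\dot\varphi_j/\lambda|\le C(\lambda/\rho_j)(1+|\epsilon_j|)$. In particular $\varphi_j$ changes by at most $C(1+E)$ over the interval. Write
\[
\langle\Psi(x_j)^4\rangle=\int\Psi^4\,d\varphi_j+\langle\Psi(x_j)^4(1-\dot\varphi_j/\lambda)\rangle .
\]
By (\ref{Psi}), both $\Psi^4\lambda/\rho$ and the integral of $\Psi^4\,d\varphi$ over one turn are bounded. Hence $Q\le C(1+E)$. For small $g$, the two inequalities prove the lemma. $\square$

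\medskip\emph{Proof of Theorem 1(ii).} Take $\lambda^2=\delta+|B-B_0|$. The hypothesis gives $(B-B_0)_+\le\delta/K$ and $g\le3\delta/(\lambda^2\sqrt K)$. For large $K$ and small $\varepsilon_0$, Lemma 1 applies, and (H2) gives $f_+\asymp w$ and $P/f_+\ge1/(Cw)-C$. With $S(x)=\int_0^x1/f_+$,
\[
\frac d{dt}[S(x_+)-S(x_-)]=\frac{2\delta P(x_-)}{f_+(x_-)}+O(|\epsilon_+|+|\epsilon_-|).
\]
By (\ref{Psi}), Jensen's inequality and Lemma 1,
\[
\langle\lambda^2/w(x_-)\rangle\ge C^{-1}e^{-2\langle\Psi(x_-)\rangle}\ge1/C'.
\]
The average of the derivative is therefore at least $\delta/(C\lambda^2)-C(\delta+g+\delta^2/\lambda^2)$. This exceeds $\delta/(2C\lambda^2)$ for large $K$ and small $\varepsilon_0$. Finally, $S(x)-xS(L)/L$ and $\theta_j-x_j$ are bounded, and $S(L)\le C/\lambda$. The claim follows. $\square$

\medskip\emph{Proof of Theorem 1(i).} We choose a small $\beta>0$ first, then $\kappa$ and $\varepsilon_0$. Constants that depend on $\beta$ are written $C_\beta$.

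Suppose first that $\Omega^2:=B-B_0\ge\beta A^2$, so that $\delta\le2\kappa\Omega^2/\beta$. There is an interval $J$ of length at most $C\Omega$ on which $H(\theta,\theta')$ has the sign of $\theta'-\theta$, and at whose ends $h$ points inward with speed at least $\Omega^2/C$. For small $\Omega$ take $J=[-2\sqrt b\,\Omega,0]$; otherwise use (H2) and compactness. Consider the set where all $\theta_j\in J$ and $R\le C'(\delta+A\Omega)$, with $C'$ large. Inequality (\ref{y}) preserves the bound on $R$. At the ends of $J$ the coupling does not point outward, and $|\delta_jP|+|e_j|\le C_\beta(\kappa+A)\Omega^2$. So the set is forward invariant, and its solutions are locked.

Now let $B<B_0+\beta A^2$, and put
\[
\Omega^2=(B_0-B)_++\beta A^2,\qquad W=h+C_1\beta A^2,\qquad C_1=1+\max|\partial_Bh| .
\]
Then $W\asymp h_0+\Omega^2$. Also $|W'|\le C\sqrt W$, as for any positive periodic function with bounded second derivative. Moreover $A\le\Omega/\sqrt\beta$ and $\delta\le2\kappa A\Omega/\sqrt\beta\le A\Omega$.

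We first bound $e_j$. Take $R(0)<A\Omega$, and let $M=\max_j\sqrt{W(\theta_j)}$, so that $\Omega/C\le M\le C$ and $\|\theta_j\|\le CM$. By (\ref{th}), $|\dot\theta_j|\le C_\beta M^2$. Thus $1/M$ is $C_\beta$-Lipschitz in time, and $M(t')\le(1+C_\beta|t-t'|)M(t)$. By (\ref{y}), $\dot R\le-\gamma R/2+CAM$. Integration gives $R\le C_\beta AM$, and hence $|e_j|\le C_\beta A^2M$ at all times.

Now set
\[
S(\theta)=\int_0^\theta\frac1W,\quad s_j=S(\theta_j),\quad d=\max_js_j-\min_js_j,\quad\lambda=\frac\Omega{\beta^2},\quad d_0=\frac\beta\lambda .
\]
Then $g=A/\lambda\le\beta^{3/2}$. Suppose that $M\le C\lambda$ and $d\le2d_0$. Since $W^{-1/2}$ is Lipschitz as a function of $S$, the function $W$ varies across the population by a factor $1+O(\beta)$. Equations (\ref{H}) and (\ref{th}) give
\begin{equation}
\dot s_j=1-\frac{C_1\beta A^2}{W(\theta_j)}+\frac AN\sum_k(s_k-s_j)+O(\beta Ad)+O\big(C_\beta(\kappa+A)Ad_0\big).
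\label{s}
\end{equation}
The second term has derivative $O(\beta A^2/\Omega)=O(\sqrt\beta A)$ with respect to $s_j$. Subtracting the equations of the two extreme oscillators, we obtain
\begin{equation}
\dot d\le-\tfrac12A\,(d-d_0/4).
\label{d}
\end{equation}
If $\lambda\ge\min(1,L/10)$, then $M\le C\lambda$ always holds, and $d(0)<d_0$ implies locking. Otherwise start with all phases near $-\lambda$ and with $d<d_0$. The motion alternates between two stages.

The \emph{waiting stage} lasts until the leading phase reaches $\lambda$. By (\ref{s}), $\dot s_j>0$ at $\theta_j=-2\lambda$, so all phases stay in $[-2\lambda,\lambda]$ and (\ref{d}) holds. Since $\dot s_j\le2$, the stage lasts at least $S(\lambda)/2\ge1/(C\Omega)$. If it never ends, the solution is locked.

The \emph{slipping stage} then lasts for the time $T=S(L-\lambda)-S(\lambda)\le C/\lambda$. Suppose that it starts at $t_1$ with $d\le d_0$. Lemma 1 applies and gives $\langle|\epsilon_j|\rangle\le Cg$. By (\ref{Psi}) and (\ref{change}), $\Lambda_j=O(1)$ whenever all $\|\theta_k\|\le2\lambda$ or all $\|x_k\|\le2\lambda$. Hence $S(x_j)-s_j=O(g/\lambda)$ at $t_1$. On the arc $[\lambda/2,L-\lambda/2]$ we have $W\asymp w$, so $\frac d{dt}S(x_j)=1+O(g+|\epsilon_j|)$. Therefore
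\[
S(x_j(t))=s_j(t_1)+t-t_1+O(g/\lambda),\qquad t_1\le t\le t_1+T .
\]
This estimate itself keeps $x_j$ in the arc, because $[\lambda/2,\lambda]$ and $[L-\lambda,L-\lambda/2]$ have $S$-length at least $1/(C\lambda)$. At $t_1+T$ we can return to the $\theta_j$ with the same error. All of them equal $L-\lambda+O(\beta\lambda)$, and $d\le(1+Cg/\beta)d_0\le2d_0$.

Since $A/\Omega=g/\beta^2$, the next waiting stage ends with
\[
d-d_0/4\le(3/4+Cg/\beta)\,e^{-g/(C\beta^2)}d_0\le3d_0/4
\]
for small $\beta$. The argument therefore repeats, and all oscillators make the same number of turns. $\square$

\medskip
We next pass to the limit in the two-group population. Treat the majority as a single node $0$, with $a_{00}=0$, $\sum_ka_{0k}=1-r$ and $a_{j0}=r$. Write $B=B_0-\mu A^2/b$, with $\mu$ in a bounded set. Fix $g$ so small that Lemma 1 applies with $\lambda=A/g$. Constants may now depend on $g$. Multiply $\varphi$ by $\pi/\varphi(L)=1+o(1)$, so that one turn is exactly $\pi$.

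In the slow time $\tau=At$, consider
\begin{equation}
V'=\mu+V^2,\qquad v'=\mu+D+(v+\Sigma)^2-(v+\Sigma)+u,
\label{lim}
\end{equation}
\[
\Sigma=\tfrac12\log(1+g^2V^2)-\chi\arctan gV,\qquad u=\frac\chi g+\frac{(1-g^2\mu)(V-\chi/g)}{1+g^2V^2}.
\]
The first equation is the normal form of Ermentrout and Kopell \cite{EK}. We read (\ref{lim}) as equations for the lifted angles defined by $\tan\varphi_0=gV$ and $\tan\varphi_j=gv$, while the arctangent in $\Sigma$ takes its principal value. The angle $\varphi_0$ crosses $\pi/2$ modulo $\pi$ with nonzero speed. So $\Sigma$ has only logarithmic singularities, and the equation for $\varphi_j$ has the integrable Lipschitz coefficient $C(1+\Sigma^2)$.

\medskip\noindent{\bf Lemma 2.} {\it As $A\to0$ and $r\to1$, the angles $\varphi(x_0)$ and $\varphi(x_j)$ differ by $o(1)$ on bounded $\tau$-intervals from the solution of (\ref{lim}) with the same initial values. This is uniform in $j$, in bounded $\mu$, and in initial states with $R\le C(A+\delta)$.}

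\emph{Proof.} By (\ref{Psi}) and Lemma 1, $\rho_k\le\sqrt\lambda$ outside a vanishing fraction of the time. Also $A\Lambda_k=O(A\log(1/A))$. Hence $\langle\|\theta_k\|^2\rangle\to0$, uniformly in $k$. Integrating (\ref{y}) gives $\langle|y_k|\rangle=o(A)$, and so $\langle|e_k|\rangle=o(A^2)$. Since $\sum_ka_{0k}\to0$, we have $\langle\Lambda_0^2\rangle\to0$, and (\ref{eps}) gives $\langle|\epsilon_0|\rangle\to0$.

Uniformly on the circle, for any continuous function $a$,
\begin{equation}
\frac{h_0}w=\sin^2\varphi+o(1),\qquad\frac{\lambda h_0'}{w}=\sin2\varphi+o(1),\qquad\frac{\lambda^2a}w=a(0)\cos^2\varphi+o(1).
\label{trig}
\end{equation}
As $d\varphi(x_k)/d\tau=(1+o(1))\dot x_k/(gw(x_k))$, Gronwall's inequality proves the claim for $\varphi(x_0)$.

For $x=O(\lambda)$ we have $\Psi=\log(\rho/\lambda)-\chi\varphi+o(1)$. Thus $\Psi(x_0)-\Sigma\to0$ in measure, and also in mean square by the fourth-moment bound of Lemma 1. It follows that $\langle(\Lambda_j-\Sigma)^2\rangle\to0$ for minority oscillators.

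Divide (\ref{x}) by $w(x_j)$. By the estimates in Lemma 1, the terms with $k\ne0$ contribute $O(1-r)$ in the mean. For the other terms, use $\Psi'f_0=m-\lambda\chi_\lambda+\Psi'(f_0-w)$ and
\[
H(\theta,\theta')=m(\theta')-\tfrac12h_0'(\theta)+O\big(A^2+\|\theta\|(\|\theta\|+\|\theta'\|)\big).
\]
Taylor expansion then gives
\begin{align*}
\Psi'(x_0)\dot x_0&=m(x_0)-Au+A\,o(1),\\
H(\theta_j,\theta_0)&=m(x_0)-\tfrac12h_0'(x_j)-A\Lambda_j+\rho_j\,o(1),\\
f_j(\theta_j)&=h_0(x_j)+A\Lambda_jh_0'(x_j)+A^2(\Lambda_j^2+\mu+D)+\rho_j^2\,o(1),
\end{align*}
where each $o(1)$ tends to zero in mean absolute value. By (\ref{trig}), $\varphi(x_j)$ satisfies the angular form of (\ref{lim}) with an error that is small in $L^1$. Gronwall's inequality completes the proof. $\square$

\medskip\emph{Proof of Theorem 2.} Away from the poles of $V$, differentiation gives $\Sigma'+u=V$. So $U=v+\Sigma$ satisfies
\begin{equation}
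U'=\mu+D+U^2+V-U,
\label{U}
\end{equation}
and the substitution $U=\frac12-\psi'/\psi$ leads to
\begin{equation}
\psi''+(\mu+D-\tfrac14+V)\psi=0 .
\label{Hill}
\end{equation}
To cross the poles we use the quasi-derivative $\zeta=\psi'+\Sigma\psi$, as in \cite{SS}. The pair $(\psi,\zeta)$ solves the traceless system
\[
\psi'=\zeta-\Sigma\psi,\qquad\zeta'=\Sigma\zeta-(\Sigma^2+u+\mu+D-\tfrac14)\psi ,
\]
which has locally integrable coefficients. Its projective action, through $v=\frac12-\zeta/\psi$, is exactly (\ref{lim}). Thus $\psi$ and $\zeta$ are continuous at the poles.

Place a pole at $\tau=0$. There $V=-1/\tau+O(\tau)$ and $\Sigma=\log(g/|\tau|)+\frac{\pi\chi}2\,\mathrm{sgn}\,\tau+O(\tau)$. This is a one-dimensional Coulomb singularity; see \cite{FLM} for its matching conditions in general. On either side,
\[
\psi=c_1(\psi_0+\psi_1\log|\tau|)+c_2\psi_1,
\]
where $\psi_0=1+O(\tau)$ and $\psi_1=\tau+O(\tau^2)$ are real analytic. Continuity of $\psi$ and $\zeta$ says that $c_1$ is unchanged and
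\begin{equation}
c_2\longmapsto c_2-\pi\chi c_1 .
\label{jump}
\end{equation}
Analytic continuation above the pole gives the same rule with $\chi$ replaced by $i$.

Let $\mu=\nu^2$, so that $V=-\nu\cot\nu\tau$. By (\ref{jump}), half the trace of the monodromy over one period $\pi/\nu$ is an affine function of $\chi$ with real coefficients. Its value at $\chi=i$ can be computed along any line $\mathrm{Im}\,\tau=Y>0$, as for the one-sided Fourier potentials of Gasymov \cite{Ga}. When $Y\to\infty$, $V\to i\nu$ uniformly, so that value is $\cos\pi(\xi+i\eta)$. For real $\chi$, the half-trace is the real part of this number plus $\chi$ times its imaginary part. This is $\Delta$.

Let $\mathcal P$ be the lifted period map of the angle $\varphi_j$, and let $\pi\mathcal N_*$ be its translation number. It is continuous in $(D,\chi)$ and nondecreasing in $D$. It is nonnegative, because the angle crosses the zeros of $\psi$ only forward. As for any traceless periodic planar system, $\cos\pi\mathcal N_*=\max(-1,\min(1,\Delta))$. From (\ref{Delta}),
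\begin{equation}
2\nu\xi\eta=1,\qquad D=\frac14-\frac1{4\xi^2}+\nu^2(\xi^2-1),
\label{xi}
\end{equation}
so $\xi$ increases with $D$.

At integer $\xi$ we have $|\Delta|>1$ for all $\chi$, so $\mathcal N_*$ is an integer independent of $\chi$. For $\chi=0$, $\Delta$ has exactly one zero between consecutive integer values of $\xi$, so these integers increase in steps of one. At $\xi=1$, that is $D=0$, the solution $e^{\tau/2}\sin\nu\tau$ gives $\mathcal N_*=1$. Hence $\mathcal N_*=\mathcal N$.

Sample the true solution when $\varphi(x_0)$ first reaches successive multiples of $\pi$. By Lemma 2, the values of $\varphi(x_j)$ follow $\mathcal P$ with a uniform error $o(1)$ per step. Apply $|\mathcal P^n(\varphi)-\varphi-n\pi\mathcal N|\le\pi$ to blocks of $n$ steps, with $n$ arbitrarily large. This proves the first assertion. If $|\Delta|>1$, the periodic function $\mathcal P(\varphi)-\varphi-\pi\mathcal N$ takes both signs. Points where it is negative are upper barriers for the sampled values of $\varphi(x_j)-\mathcal N\varphi(x_0)$, and points where it is positive are lower barriers. These barriers survive small errors and small changes of $\nu$, which proves the second assertion. $\square$

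\medskip\emph{Proof of Theorem 3.} Put $\alpha=\arctan\chi$ and $\Xi_n=n+\frac12-\alpha/\pi\in(n,n+1)$. For $D<\frac14$ put $\Xi=(1-4D)^{-1/2}$, so that $D=D_n$ means $\Xi=\Xi_n$.

For (ii), let $D_{n-1}<D<D_n$ and $\nu\to0$. By (\ref{xi}), $\xi\to\Xi\in(n-1,n+1)$ and $\eta\to\infty$. Then
\[
\Delta/\cosh\pi\eta\to\cos(\pi\Xi+\alpha)/\cos\alpha ,
\]
which has sign $(-1)^n$. So $|\Delta|>1$ and $\mathcal N=n$ for small $\nu$. By monotonicity, $\mathcal N\ge2$ for every $D>D_1$ and small $\nu$. Theorem 2 now gives (ii).

For (i), Theorem 1(i) covers $|\mu|\ge\mu_1$ for some large $\mu_1$. We split the remaining values into three ranges, with a small $\mu_0>0$ to be fixed in the last one.

\emph{The range $\mu_0\le\mu\le\mu_1$.} Put $\ell=\eta/\sqrt{1+\eta^2}$. Then (\ref{xi}) reads $1-\xi^{-2}=\ell^2(1-\Xi^{-2})$, so $\xi$ lies between $1$ and $\Xi\in(0,2)$. By Theorem 2 it suffices to show that $\Delta<-1$.

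Let $\mathcal T(\xi)=\tan[\pi(\xi-1)/2]$. We claim that $|\mathcal T(\xi)|\le\ell\,|\mathcal T(\Xi)|$. For $\Xi\ge1$, convexity of $t^{-1/2}$ gives $\xi-1\le\ell^2(\Xi-1)$, and convexity of the tangent gives the claim. For $\Xi<1$, it follows because every factor in
\[
\frac{|\mathcal T(\xi)|}{\sqrt{\xi^{-2}-1}}=\frac2\pi\,\frac{\sqrt{1-\xi^2}}{1-\xi^2/4}\,\prod_{n\ge2}\frac{1-\xi^2/(2n-1)^2}{1-\xi^2/(2n)^2}
\]
is nonincreasing on $(0,1)$.

Since $\eta<\sinh(\pi\eta/2)$, we have $\ell<\tanh(\pi\eta/2)$. Hence $Z=\mathcal T(\xi)/\tanh(\pi\eta/2)$ lies between $0$ and $\mathcal T(\Xi)$. It therefore lies strictly between $\mathcal T(\Xi_0)=-\chi-\sqrt{1+\chi^2}$ and $\mathcal T(\Xi_1)=-\chi+\sqrt{1+\chi^2}$. The half-angle formulas give
\[
-\Delta-1=2\cos^2[\pi(\xi-1)/2]\,\sinh^2(\pi\eta/2)\,(1-2\chi Z-Z^2)>0 .
\]

\emph{The range $-\mu_1\le\mu\le-\mu_0$.} While all phases are $O(A)$ modulo $L$, (\ref{y}) preserves $R=O(A^2)$. By (\ref{th}), $V=\theta_0/A$ and $U=\theta_j/A$ then obey $V'=\mu+V^2$ and (\ref{U}) with pointwise errors $o(1)$. Since $D<\frac14$, the box $-2\sqrt{-\mu}\le V\le0$, $-U_*\le U\le\frac12$ is forward invariant for large $U_*$. Its solutions are locked.

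\emph{The range $|\mu|\le\mu_0$.} Put $q=1/(2\Xi)$, so that (\ref{U}) reads $U'=(U-\frac12)^2-q^2+V+\mu$. While $|V+\mu|<q^2/2$, the interval $J=\{U:|U-\frac12+q|\le q/2\}$ is strictly invariant, and solutions in it approach each other at rate at least $q$.

Take $\mu=0$ and $V=-1/\tau$. For $\tau<0$, (\ref{Hill}) has the Whittaker solution $\psi=\mathcal W_{\Xi,1/2}(-2q\tau)$, where $\mathcal W_{\Xi,1/2}(z)\sim e^{-z/2}z^\Xi$ in closed subsectors of $|\arg z|<3\pi/2$ \cite{DLMF}. By (\ref{jump}), its extension to $\tau>0$ is the real part plus $\chi$ times the imaginary part of its continuation above the pole. Hence
\[
\psi\sim(\cos\pi\Xi-\chi\sin\pi\Xi)\,e^{q\tau}(2q\tau)^\Xi,\qquad\tau\to+\infty ,
\]
and these asymptotics may be differentiated. The coefficient is nonzero for $D_0<D<D_1$, so $U$ tends to the center of $J$ as $\tau\to\pm\infty$. The number of turns in between is therefore locally constant in $D$. It equals one at $D=0$, where $U=-1/\tau$, and so it equals one throughout $(D_0,D_1)$.

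By the contraction in $J$, we can fix $T>8/q^2$ so large that every solution starting in $J$ at $\tau=-T$ makes one turn and lies in the interior of $J$ during $[T-1,T]$. This remains true for $|\mu|\le\mu_0$, with $V$ started at $1/T$, if $\mu_0<\min(T^{-2},q^2/4)$ is small enough.

Start the population with $\theta_0/A=1/T$ and all minority values $\theta_j/A$ in $J$. When all phases are $O(A)$, (\ref{change}) gives $\theta_0/A=V+o(1)$ and $\theta_j/A=v+\Sigma+o(1)$. By Lemma 2, after slow time $2T$ every oscillator has made one turn. After subtracting $L$, we then have $\theta_0/A$ close to $-1/T$ and $\theta_j/A\in J$. Also $R=O(A^2)$ by (\ref{y}), because all phases have been $O(A)$ for a unit of slow time. The pointwise equations of the previous range now keep $\theta_0/A>-2/T$ and $\theta_j/A\in J$ until $\theta_0/A$ reaches $1/T$, if it ever does. The argument then repeats, so the solution is locked. $\square$

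\medskip
To conclude, whenever (H1) and (H2) hold, an event near the entrainment threshold splits a weakly coupled population unless the coupling is at least of the order of the square root of the mismatch. A small detuned group separates at the thresholds (\ref{Ryd}), which arise because each slip of the majority acts on it as a Coulomb potential. These results concern frequency locking at small $A$. They do not estimate the drop in the intensity used in \cite{SCL}, and they do not cover the order-one couplings or the chaotic events simulated there. For a separated group of fixed positive fraction, Theorem 1 gives the order of the threshold, but its exact constant remains open.

\end{document}
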